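# Learning to Control at Infinite Depth: Convergence and Optimal Size of the Weight-Tied iUzawa-Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iUzawa-Net of Song, Yuan, Yue and Zeng is a neural operator for nonsmooth optimal control of linear partial differential equations (PDEs). Its known guarantee under weight tying covers compact sets of data and needs new weights for every depth. It gives neither convergence of the layer outputs nor a bound on the size. We prove that one layer serves all depths. This layer is a contraction, its iterates follow the inexact Uzawa method for all time, and they converge linearly to an equilibrium within $\varepsilon$ of the optimal control. If the PDE solution operator is compact, the data may range over a ball of $L^2$. We also determine the optimal size on large balls. For box-constrained and sparse control of $H^2$-regular elliptic equations on polytopes of dimension $d\ge2$, $\Theta(\varepsilon^{-d/2})$ parameters are necessary and sufficient. For parabolic equations in $d$ space-time variables, the order is $\Theta(\varepsilon^{-(d+1)/2})$. The lower bounds also hold for untied networks of any depth.

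## 1 Introduction

Real-time control requires solving the same PDE-constrained problem for many different data. Unrolled networks do this by turning an iterative solver into a trainable architecture. When all layers share their weights, the network is again an iterative method. It is then natural to ask whether it can be run indefinitely, whether it converges, and how large its layer must be. We answer these questions for the iUzawa-Net [22].

### 1.1 Model

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $U=Y=L^2(\Omega)$. We write $\|\cdot\|$ for $L^2$-norms and operator norms, and $B_r$ for the closed $L^2$-ball of radius $r$ about zero. Given data $z=(y_d,f)\in Y\times U$, consider

$$\min_{u\in U,\ y\in Y}\ \tfrac12\|y-y_d\|^2+\tfrac12\langle u,Nu\rangle+\theta(u)\quad\text{s.t.}\quad y=S(u+f).\tag{1.1}$$

Here $S\ne0$ is the bounded solution operator of a linear PDE. The operator $N$ is bounded and self-adjoint with $N\succeq c_0I$, $c_0>0$, and $\theta$ is convex, lower semicontinuous and proper. The optimal control $u^*=T(z)$ and the dual variable $p^*$ form the unique solution of

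$$0\in Nu^*+\partial\theta(u^*)+S^*p^*,\qquad p^*=S(u^*+f)-y_d.\tag{1.2}$$

For $t\ge0$ we set $J_t=(N+tI+\partial\theta)^{-1}$.

### 1.2 The iUzawa-Net for Problem (1.1)

Fix $\tau\ge0$ and a preconditioner $Q_S\succeq I+SN^{-1}S^*$. The inexact Uzawa method reads

$$u^{k+1}=J_\tau(\tau u^k-S^*p^k),\qquad p^{k+1}=p^k+Q_S^{-1}\big(S(u^{k+1}+f)-p^k-y_d\big).\tag{1.3}$$

The iUzawa-Net replaces its four operators by neural modules:

$$\hat u^{k+1}=\mathcal Q_A^k\big(\tau\hat u^k-\mathcal A^k(\hat p^k)\big),\qquad \hat p^{k+1}=\hat p^k+\mathcal Q_S^k\big(\mathcal S^k(\hat u^{k+1}+f)-\hat p^k-y_d\big).\tag{1.4}$$

It starts from zero and returns $\hat u^L$. The modules $\mathcal S^k$ and $\mathcal A^k$ are Fourier neural operators (FNOs) [16]. The network is *weight tied* if the modules do not depend on $k$. It is *$(K,\delta)$-tracking* if, for data in $K$, each layer performs a step of (1.3) up to an error $\delta$ (Definition 3.1).

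The main result of Song, Yuan, Yue and Zeng [22, Theorem 4.16] assumes that $N$ and $\theta$ act pointwise, and that the subdifferential of the integrand of $\theta$ is graphically continuous in its parameter. For a compact set $K$ and $\varepsilon>0$, it provides $L_0=O(\log(1/\varepsilon))$ with the following property. For each $\delta<C\varepsilon$ and each $L\ge L_0$, some weight-tied, $(K,\delta)$-tracking network of depth $L$ has error below $\varepsilon$ in the layers $L_0,\dots,L$. Balls of $H^s$ with $s>0$ are covered by compact embedding. The authors point out that their modules depend on $L$ and that their theorem does not give convergence. The size of the modules is not estimated.

### 1.3 Unrolled and Equilibrium Neural Operators

Unrolling goes back to [8]. Infinitely deep tied networks were studied in [1], and made convergent through monotonicity in [24]. A universal approximation theorem for equilibrium FNOs appears in [17]. Expression rates obtained by unrolling an iteration are known for variational inequalities [20], parabolic equations [7] and convex programs [13]; see the survey [21].

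The closest quantitative work on control is [11]. It unrolls a Richardson iteration with shared U-Nets for a smooth final-time problem on a fixed finite element grid, and obtains an upper bound of $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ parameters. We share its perturbed-contraction viewpoint. Our problem, however, is nonsmooth, and its iterates range over noncompact sets of functions.

FNOs are universal on compact sets [12], even with only the zeroth mode [14], and they can also approximate derivatives [25]. In operator norm, derivative approximation fails in general [5]. Lower bounds such as [15] concern worst-case operators in a smoothness class, whereas we need a bound for the given operator $T$.

### 1.4 Methodology

We approximate $S$ and $S^*$ in the Lipschitz seminorm on balls, and we approximate $J_\tau$ while preserving its monotonicity and slope bound. The layer then inherits a contraction estimate from (1.3). As a result, its consistency has to be checked only along the *exact* iterates, which do not depend on the network.

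The lower bounds use the Borsuk–Ulam theorem, as in the theory of nonlinear widths [6]. That theory does not apply directly, because the pointwise paths of an FNO transmit infinitely many degrees of freedom. We neutralize these paths by perturbing the data on a finely striped set and observing the control on its complement.

For the matching upper bounds, we emulate finite element solvers of linear complexity. Neural realizations of multigrid and of explicit time stepping appear in other settings in [10, 11, 26]. Here a whole finite element function is stored in two channels, which avoids logarithmic losses.

### 1.5 Contributions

Theorem 3.5 strengthens [22, Theorem 4.16]. The modules are independent of the depth, the layer outputs converge, and graphical continuity is not assumed. For compact $S$, the data need only be bounded in $L^2$, and the width of the FNOs is bounded through the singular values of $S$.

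Theorem 4.5 gives lower bounds for every $\theta$ whose domain is more than a point. They show that the residual error of a stable equilibrium is unavoidable. Theorem 4.9 then identifies the exact order of the number of parameters. For the test problems of [22] with fixed control bounds, it is $\Theta(\varepsilon^{-1})$ in the two elliptic cases and $\Theta(\varepsilon^{-2})$ in the parabolic case.

### 1.6 Organization

Section 2 treats the modules, Section 3 proves convergence, and Section 4 determines the optimal size. Section 5 concludes. Throughout, $c$ and $C$ denote positive constants that may change from line to line and do not depend on the tolerances or the depth.

## 2 iUzawa-Net: Modules and Their Approximation Properties

We use the architectures of [22, Section 2]. Assume $\overline\Omega\subset(0,2\pi)^d$ and identify $\mathbb T^d$ with $[0,2\pi)^d$.

### 2.1 The Modules $\mathcal S^k$ and $\mathcal A^k$

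An FNO extends its input $v$ by zero to $\mathbb T^d$ and computes

$$v^{(0)}=Pv,\qquad v^{(\ell+1)}=\sigma\big(\mathcal K_\ell v^{(\ell)}+W_\ell v^{(\ell)}+b_\ell\big).$$

It multiplies the last $v^{(\ell)}$ by a matrix $Q$ and restricts the result to $\Omega$. Here $P$ and $W_\ell$ are matrices, and the biases $b_\ell$ are $L^2$-functions. Each $\mathcal K_\ell$ is a Fourier multiplier whose matrix symbol $\mathcal R_\ell$ has finite support. The activation $\sigma$ is smooth, globally Lipschitz and not a polynomial.

**Definition 2.1.** The *rank* of an FNO is $\sum_\ell\operatorname{rank}\mathcal K_\ell$. If all biases are affine functions of $x\in[0,2\pi)^d$, its *size* is the number of nonzero entries of $P,Q,W_\ell,\mathcal R_\ell$ plus the number of nonzero coefficients of the biases.

Affine biases amount to giving the network access to the coordinates. The rank never exceeds the size.

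**Definition 2.2.** A map $\mathcal G$ is an *$(R,\eta)$-emulator* of a bounded linear operator $G$ if $\mathcal G(0)=0$ and $\mathcal G-G$ is $\eta$-Lipschitz on $B_R$.

The next lemma combines averaging [14] with the classical finite-difference approximation of products (see [19]). Its estimate holds on a whole ball of $L^2$.

**Lemma 2.3.** *Let $G=\sum_{j=1}^n\langle\cdot,g_j\rangle\tilde g_j$ on $L^2(\mathbb T^d)$ or $L^2(\Omega)$. For all $R,\eta>0$, some FNO with two Fourier layers, width $4n$ and rank at most $n$ is an $(R,\eta)$-emulator of $G$.*

*Proof.* It suffices to treat one term $\langle\cdot,g\rangle\tilde g$ on the torus. By density we may assume $|g|,|\tilde g|\le B$. Fix $t_0$ with $\sigma''(t_0)\ne0$ and set

$$\mathfrak m(a,b)=\frac{\sigma(t_0+ha+tb)-\sigma(t_0+tb)-\sigma(t_0+ha)+\sigma(t_0)}{ht\,\sigma''(t_0)}.$$

Then $\mathfrak m(0,b)=0$, and $\partial_a\mathfrak m(a,b)=b\,\sigma''(s)/\sigma''(t_0)$ for some $s$ with $|s-t_0|\le h|a|+t|b|$. Given $\epsilon>0$, choose $t>0$ so that $B|\sigma''(s)/\sigma''(t_0)-1|\le\epsilon$ for $|s-t_0|\le2tB$. Given $M>0$, put $h=tB/M$. For $|b|\le B$ we obtain

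$$|\partial_a\mathfrak m(a,b)-b|\le\epsilon\ \text{ if }|a|\le M,\qquad |\partial_a\mathfrak m(a,b)-b|\le C_\epsilon\ \text{ for all }a,\tag{2.1}$$

where $C_\epsilon=B+2\|\sigma'\|_\infty/(t|\sigma''(t_0)|)$ is independent of $M$. Define

$$\Gamma(v)=\int_{\mathbb T^d}\mathfrak m(v,g)\,dx,\qquad \mathcal G(v)=\mathfrak m(\Gamma(v),\tilde g).\tag{2.2}$$

This is an FNO with two layers of width four, whose only nonlocal operation is one average.

For $v,v'\in B_R$, the set where $\max(|v|,|v'|)>M$ has measure at most $2R^2/M^2$. By (2.1) and the Cauchy–Schwarz inequality,

$$|\Gamma(v)-\Gamma(v')-\langle v-v',g\rangle|\le\big((2\pi)^{d/2}\epsilon+\sqrt2\,C_\epsilon R/M\big)\|v-v'\|.$$

Take $M$ so large that the bracket is at most $\epsilon'=2(2\pi)^{d/2}\epsilon$ and that $M\ge(\|g\|+\epsilon')R$. Then $|\Gamma|\le M$ on $B_R$. A second use of (2.1) bounds the Lipschitz constant of $\mathcal G-G$ on $B_R$ by $\epsilon'(\|g\|+\epsilon'+\|\tilde g\|)$. This is at most $\eta$ for small $\epsilon$. ∎

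### 2.2 The Module $\mathcal Q_S^k$

As implemented in [22], this module has the form $v\mapsto\gamma v+(\mathcal Kv)|_\Omega$. Here $\gamma>0$, and $\mathcal K$ is a positive semidefinite Fourier multiplier with finitely many modes, applied to the zero extension. The rank of the module is that of $\mathcal K$. Our constructions use $\mathcal K=0$, and our lower bounds allow any $\mathcal K$.

### 2.3 The Module $\mathcal Q_A^k$

The following is [22, Assumption 2.2]. It is in force for the rest of the paper.

**Assumption 2.4.** $Nu=\lambda u$ with $\lambda\in L^\infty(\Omega)$ and $\lambda\ge c_0$. Moreover, $\theta(u)=\int_\Omega\psi_{\mu(x)}(u(x))\,dx$, where $\mu\in L^\infty(\Omega;\mathbb R^m)$ and each $\psi_{\mu(x)}$ is convex, lower semicontinuous and proper. As usual for integral functionals, the integrand is understood to be normal.

Put $\zeta=(\mu,\lambda)$. By pointwise minimization [22, Lemma 4.12],

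$$J_t(v)(x)=\phi_t(v(x),\zeta(x)),\qquad \phi_t(\cdot,\zeta(x))=\big((\lambda(x)+t)I+\partial\psi_{\mu(x)}\big)^{-1}.$$

The function $\phi_t$ is nondecreasing and $(c_0+t)^{-1}$-Lipschitz in its first argument.

The module is $\mathcal Q_A(v)(x)=\mathcal N(v(x),\zeta(x))$ for a ReLU network $\mathcal N$, and it has rank zero. The sizes of $\mathcal Q_A$ and $\mathcal Q_S$ count their nonzero parameters. The rank and size of a layer are the sums over its four modules.

Set $\Lambda=(c_0+\tau)^{-1}$. We call $\mathcal Q_A$ *admissible* if $\mathcal N(\cdot,\zeta(x))$ is nondecreasing and $\Lambda$-Lipschitz for a.e. $x$. A monotone version of McShane's formula [18] produces such modules.

**Lemma 2.5.** *Let $X\subset U$ be relatively compact, or let $X$ be bounded and $\operatorname{dom}\theta$ be bounded in $L^\infty$. For every $\eta>0$ there is an admissible $\mathcal Q_A$ with $\|\mathcal Q_A(v)-J_\tau(v)\|\le\eta$ on $X$.*

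*Proof.* Write $\phi=\phi_\tau$ and fix $s\in\mathbb R$. The function $\phi(s,\zeta(\cdot))=J_\tau(s)$ lies in $L^2(\Omega)$. By Lusin's theorem, $\Omega$ is, up to a null set, a countable union of compact sets $F$ on which this function and $\zeta$ are continuous. Since $\zeta:F\to\zeta(F)$ is a quotient map, $\phi(s,\cdot)$ is continuous on $\zeta(F)$. Hence $\phi(s,\cdot)$ is measurable and square integrable for the image measure $\zeta_\#dx$. This measure is finite and compactly supported, so ReLU networks are dense in $L^2(\zeta_\#dx)$ [19].

Take a grid $\{s_i\}$ of spacing $h$ in $[-M,M]$ and ReLU networks $g_i$ approximating $\phi(s_i,\cdot)$. Define

$$\mathcal N(s,\zeta)=\max_i\{g_i(\zeta)-\Lambda(s_i-s)_+\}.$$

This ReLU network is admissible for any choice of the $g_i$. The number $\phi(s_i,\zeta)-\Lambda(s_i-s)_+$ lies between $\phi(s,\zeta)-\Lambda|s-s_i|$ and $\phi(s,\zeta)$. Therefore

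$$|\mathcal N(s,\zeta)-\phi(s,\zeta)|\le\Lambda h+\Lambda(|s|-M)_++\sum_i|g_i(\zeta)-\phi(s_i,\zeta)|.$$

If $X$ is relatively compact, then $\|(|v|-M)_+\|\to0$ uniformly on $X$ as $M\to\infty$. Choose $M$, then $h$, then the $g_i$.

If $\operatorname{dom}\theta$ is bounded by $b$ in $L^\infty$, then $|\phi(\cdot,\zeta(x))|\le b$ for a.e. $x$. Clip $\mathcal N$ to $[-b,b]$. This preserves admissibility and does not increase the error. The set $\{|v|>M\}$ now contributes at most $2b\|v\|/M$, and we conclude as before. ∎

## 3 Convergence of Layer Outputs under Weight Tying

In this section we fix

$$\kappa=\frac{\max\{\|S\|^2,2\tau\}}{c_0},\qquad\gamma=\frac1{1+\kappa},\qquad Q_S^{-1}=\mathcal Q_S=\gamma I,$$

so that $Q_S\succeq I+SN^{-1}S^*$. Write $w=(u,p)$. We denote one step of (1.3) by $\Psi_z$ and one layer (1.4) by $\widehat\Psi_z$.

**Definition 3.1.** A network is *$(K,\delta)$-tracking from $W\subset U\times Y$* if both components of $\hat w^{k+1}-\Psi_z(\hat w^k)$ have norm at most $\delta$, for all $z\in K$, all $\hat w^0\in W$ and all layers $k$. When $W$ is not mentioned, it is $W_K=\{0\}\cup\{(u,p):(p,u)\in K\}$, as in [22, Definition 4.1].

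**Assumption 3.2.** We have $0\in W$, and one of the following holds.

- **(A)** $K$ and $W$ are compact.
- **(B)** $S$ is compact, and $K$ and $W$ are bounded. In addition, the $u$-components of $W$ form a relatively compact set, or $\operatorname{dom}\theta$ is bounded in $L^\infty$.

Case (A) contains the setting of [22]. Case (B) always allows the network's own initialization $W=\{0\}$. Under box constraints it also allows $W=W_K$.

### 3.1 Exact Iterations of (1.3)

Let $\tau'=\tau+c_0/2$ and introduce the equivalent norm

$$\|(u,p)\|_*^2=\gamma(1-\gamma)\tau'\|u\|^2+\|p\|^2.$$

**Lemma 3.3.** *Let $G$ be linear with $\|G\|\le\|S\|$, and let $D$ be multiplication by a function with values in $[0,\Lambda]$. If*

$$u^+=D(\tau u-G^*p),\qquad p^+=(1-\gamma)p+\gamma Gu^+,$$

*then $\|(u^+,p^+)\|_*\le(1-\gamma)\|(u,p)\|_*$. In particular, $\Psi_z$ is a $(1-\gamma)$-contraction.*

*Proof.* Since $D^2\le\Lambda D$, we have $(c_0+\tau)\|u^+\|^2\le\tau\langle u,u^+\rangle-\langle p,Gu^+\rangle$. Young's inequality gives

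$$2\langle p,Gu^+\rangle\le\frac{\tau^2}{\tau'}\|u\|^2-(\tau'+c_0)\|u^+\|^2.$$

Expand $\|p^+\|^2$ and use $\gamma\|G\|^2\le(1-\gamma)c_0$ to get

$$\|p^+\|^2\le(1-\gamma)^2\|p\|^2+\gamma(1-\gamma)\Big(\frac{\tau^2}{\tau'}\|u\|^2-\tau'\|u^+\|^2\Big).$$

The estimate follows from $\tau/\tau'=2\tau/(2\tau+c_0)\le1-\gamma$. For the last claim, take $G=S$ and let $D$ be the pointwise difference quotient of $J_\tau$. ∎

Let $w^k=(u^k,p^k)$ run through all exact iterates with $k\ge0$, $z\in K$ and $w^0\in W$. Define

$$X_1=\{\tau u^k-S^*p^k\},\qquad X_2=\{p^k\}\cup\{u^{k+1}+f\}.$$

**Lemma 3.4.** *Under Assumption 3.2, Lemma 2.5 applies to $X_1$. In case (A), $X_2$ is relatively compact.*

*Proof.* By (1.2), the fixed point of $\Psi_z$ is $w^*=(u^*,p^*)$. It is bounded on $K$ because $\|w^*\|_*\le\|\Psi_z(0)\|_*/\gamma$. Thus, uniformly on $K\times W$,

$$\|w^k-w^*\|_*\le C(1-\gamma)^k.\tag{3.1}$$

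In particular $X_1$ is bounded, which settles case (B) when $\operatorname{dom}\theta$ is bounded in $L^\infty$.

In case (A), the $k$-th iterates form a compact set for each $k$. By (3.1), all later iterates lie within $2C(1-\gamma)^k$ of this set. Hence the set of all iterates is totally bounded, and so are $X_1$ and $X_2$.

In the remaining part of case (B), the set of all $S^*p^k$ is relatively compact. By induction, the controls $u^k$ form a relatively compact set for each $k$. The preceding argument then applies to the controls. ∎

### 3.2 One Layer for All Depths

**Theorem 3.5.** *Let Assumption 3.2 hold. There are a closed $\|\cdot\|_*$-ball $\mathbb B\supset W$ and constants $R,c,C>0$ with the following property. For every $\delta\in(0,1]$ there is one layer $\widehat\Psi$ such that, for all $z\in K$ and $\hat w^0=w^0\in W$, the outputs $\hat w^{k+1}=\widehat\Psi_z(\hat w^k)$ satisfy:*

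1. *$\|\hat w^k-w^k\|\le\delta$ for all $k\ge0$. The weight-tied network is $(K,\delta)$-tracking from $W$ at every depth.*
2. *$\widehat\Psi_z$ maps $\mathbb B$ into its interior and is a $(1-\gamma/2)$-contraction on $\mathbb B$. Hence $\hat w^k$ converges linearly to an equilibrium $\hat w^\infty(z)$ independent of $\hat w^0$. This equilibrium is $C$-Lipschitz in $z$.*
3. *$\|\hat u^k-T(z)\|\le\delta+C(1-\gamma)^k$ for $0\le k\le\infty$.*

*In case (B), these conclusions hold whenever $\mathcal S$ and $\mathcal A$ are $(R,c\delta)$-emulators of $S$ and $S^*$, and $\mathcal Q_A$ is admissible and within $c\delta$ of $J_\tau$ on $X_1$. In particular, $\mathcal S$ and $\mathcal A$ can have two Fourier layers, width $4n$ and rank at most $n$, where $n$ is the number of singular values $s_j(S)>c\delta/2$.*

*Proof.* **Step 1: the modules.** Choose $r_0$ so that $\mathbb B=\{\|w\|_*\le r_0\}$ contains $W$ and $\|\Psi_z(0)\|_*+1\le\gamma r_0/4$ on $K$. By Lemma 3.3, the exact iterates stay in $\mathbb B$. Choose $R$ so that, for $(u,p)\in\mathbb B$ and $z\in K$,

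$$\|p\|\le R,\qquad\|J_\tau(0)\|+1+\Lambda\big(\tau\|u\|+(\|S\|+1)\|p\|\big)+\|f\|\le R.\tag{3.2}$$

For $\eta\in(0,1]$, take modules and a linear operator $G$ with $\|G\|\le\|S\|$ such that:

- (a) $\mathcal Q_A$ is admissible and within $\eta$ of $J_\tau$ on $X_1$;
- (b) $\mathcal S$ and $\mathcal A$ are $(R,\eta)$-emulators of $G$ and $G^*$;
- (c) $\|(G-S)v\|\le\eta$ and $\|(G^*-S^*)v\|\le\eta$ on $X_2$.

Lemmas 2.5 and 3.4 give (a). In case (A), let $P_n$ be finite-rank orthogonal projections converging strongly to $I$. Then $G=P_nSP_n$ satisfies (c) for large $n$ by Lemma 3.4, and Lemma 2.3 gives (b). In case (B), take $G=S$. To obtain (b), truncate the singular value expansions at level $\eta/2$ and apply Lemma 2.3 with tolerance $\eta/2$.

The rest of the proof uses only (a)–(c). Since $0\in X_1$, condition (3.2) shows that $\widehat\Psi_z$ evaluates $\mathcal A$ and $\mathcal S$ only on $B_R$ when its argument lies in $\mathbb B$.

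**Step 2: contraction.** For $w,w'\in\mathbb B$, put $(u,p)=w-w'$ and $(u^+,p^+)=\widehat\Psi_z(w)-\widehat\Psi_z(w')$. By (a) and (b),

$$u^+=D(\tau u-G^*p+e_1),\qquad p^+=(1-\gamma)p+\gamma(Gu^++e_2).$$

Here $0\le D\le\Lambda$ is a difference quotient of $\mathcal Q_A$. The errors satisfy $\|e_1\|\le\eta\|p\|$ and $\|e_2\|\le\eta\|u^+\|\le C\eta\|(u,p)\|_*$. By Lemma 3.3, the Lipschitz constant of $\widehat\Psi_z$ on $\mathbb B$ is at most $1-\gamma+C\eta$. This is at most $1-\gamma/2$ for small $\eta$.

**Step 3: consistency along exact iterates.** Let $(\tilde u,\tilde p)=\widehat\Psi_z(w^k)$. By (b) and (c), $\|\mathcal A(p^k)-S^*p^k\|\le(R+1)\eta$. Using (a), and then (b) and (c) again, we find

$$\|\tilde u-u^{k+1}\|\le\Lambda(R+1)\eta+\eta,\qquad\|\tilde p-p^{k+1}\|\le R\eta+\|S\|\,\|\tilde u-u^{k+1}\|+\eta.$$

Hence, with $C_1$ independent of $k$, $z$, $w^0$ and $\eta$,

$$\|\widehat\Psi_z(w^k)-w^{k+1}\|_*\le C_1\eta.\tag{3.3}$$

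**Step 4: conclusion.** Let $C_1\eta\le1$. Step 2 and (3.3) at $w^0=0$ give $\|\widehat\Psi_z(w)\|_*\le(1-\gamma/4)r_0$ on $\mathbb B$, so Banach's fixed point theorem applies. For $w\in\mathbb B$ and $z,z'\in K$, we also have

$$\|\widehat\Psi_z(w)-\widehat\Psi_{z'}(w)\|_*\le\gamma\big(\|y_d-y_d'\|+(\|S\|+1)\|f-f'\|\big).$$

Thus the equilibrium is Lipschitz in $z$, which proves assertion 2. Next,

$$\|\hat w^{k+1}-w^{k+1}\|_*\le(1-\gamma/2)\|\hat w^k-w^k\|_*+C_1\eta,$$

so $\|\hat w^k-w^k\|_*\le2C_1\eta/\gamma$ for all $k$. Consequently,

$$\|\hat w^{k+1}-\Psi_z(\hat w^k)\|_*\le\|\hat w^{k+1}-w^{k+1}\|_*+\|\Psi_z(w^k)-\Psi_z(\hat w^k)\|_*\le4C_1\eta/\gamma.$$

Taking $\eta=c\delta$ with $c$ small proves assertion 1. Assertion 3 follows from it and (3.1). ∎

For $\delta<\varepsilon/2$, the error is below $\varepsilon$ in every layer $k\ge(1+\kappa)\log(2C/\varepsilon)$. Case (A) with $W=W_K$ therefore contains [22, Theorem 4.16], with the same modules for all $L$. The depth bound also improves. For $N=\alpha I$ and $\alpha\to0$, the factor in front of $\log(1/\varepsilon)$ is $O(\alpha^{-1})$, whereas the constants in [22, Lemma 4.5 and Proposition 4.6] give the order $\alpha^{-4}$.

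## 4 Optimal Size of the iUzawa-Net

### 4.1 Lower Bounds

**Assumption 4.1.** The set $\operatorname{dom}\theta$ has more than one element, and $S$ is compact. There are integers $m_1,\dots,m_d\ge1$ and an operator

$$\mathcal L^*=\sum_{k_1/m_1+\dots+k_d/m_d\le1}a_{\mathbf k}\,\partial^{\mathbf k},\qquad a_{\mathbf k}\in L^\infty(\Omega),$$

such that $S^*\mathcal L^*\chi=\chi$ for all $\chi\in C_c^\infty(\Omega)$. We set $\nu=\sum_i1/m_i$.

The identity says that $y=Sv$ solves $\mathcal Ly=v$ in the sense of distributions. Second-order elliptic equations have $\nu=d/2$. Parabolic equations in $d$ space-time variables have $\nu=(d+1)/2$.

A map $F$ on a set of functions *has $n$ global features* if there is a continuous map $\Gamma$ into $\mathbb R^n$ such that

$$\Gamma(z)=\Gamma(z')\ \Longrightarrow\ F(z)=F(z')\ \text{ a.e. on }\{x:z(x)=z'(x)\}.$$

A *stable equilibrium* of a layer is a continuous map $z\mapsto\hat w^\infty(z)$ on $K$ such that each $\widehat\Psi_z$ fixes $\hat w^\infty(z)$ and is a contraction near it in some equivalent norm. Theorem 3.5 produces stable equilibria.

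**Lemma 4.2.** *A finite composition of modules and linear combinations has $n$ global features if the ranks of the modules, counted at each use, sum to at most $n$. So does a stable equilibrium of a layer of rank at most $n$.*

*Proof.* Let $\Gamma$ list the coordinates of the outputs of all Fourier multipliers. Once these outputs are fixed, every remaining operation is pointwise. This proves the first claim.

For the second, let $\Gamma(z)$ be this list in the evaluation of $\widehat\Psi_z$ at $w=\hat w^\infty(z)$. Suppose $\Gamma(z)=\Gamma(z')$ and put $w'=\hat w^\infty(z')$. Take a measurable set $\Sigma\subset\{z=z'\}$ and let $e=\mathbf 1_\Sigma(w'-w)$. Freeze the outputs of the multipliers at their common values. The frozen layer acts pointwise, so it fixes $w+e$ for the data $z$.

In the frozen evaluation at $w+e$, each multiplier receives an input that differs pointwise by at most $C|e|$ from its input at $w$. The multipliers have bounded kernels, so their true outputs on these inputs differ from the frozen ones by at most $C\|e\|_{L^1}$. All operations are Lipschitz in $L^2$, and therefore

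$$\|\widehat\Psi_z(w+e)-(w+e)\|\le C\|e\|_{L^1}\le C|\Sigma|^{1/2}\|e\|.$$

If $|\Sigma|$ is small, then $\|e\|$ is small, and the contraction property bounds the left side below by $c\|e\|$. Here $c$ and $C$ depend on the layer and on $z$, but not on $\Sigma$. Thus $e=0$ for every $\Sigma$ of small measure, and $w=w'$ a.e. on $\{z=z'\}$. ∎

**Lemma 4.3.** *Let $F:L^2(\Omega;\mathbb R^q)\to L^2(\Omega)$ map weakly convergent sequences to norm convergent ones. Let $\pi:\mathbb S^n\to L^2(\Omega;\mathbb R^q)$ be continuous, and suppose*

$$\|F(z_0+\pi(\xi))-F(z_0+\pi(-\xi))\|\ge b>0\quad\text{for all }\xi\in\mathbb S^n.$$

*Then there is a compact set $Z$, within distance $2\max\|\pi\|$ of $z_0$, such that $\sup_Z\|F-\widehat F\|\ge b/4$ for every $\widehat F$ with $n$ global features.*

*Proof.* Let $E_j=\{x\in\Omega:\sin(jx_1)>0\}$, so that $\mathbf 1_{E_j}\to\frac12$ weakly-$*$. Put $z_j(\xi)=z_0+2\cdot\mathbf 1_{E_j}\pi(\xi)$. We claim that, for some $j$,

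$$\|F(z_j(\xi))-F(z_j(-\xi))\|_{L^2(\Omega\setminus E_j)}\ge b/2\quad\text{for all }\xi.\tag{4.1}$$

Otherwise (4.1) fails at points $\xi_j$, and along a subsequence $\xi_j\to\xi$. Then $z_j(\pm\xi_j)\rightharpoonup z_0+\pi(\pm\xi)$. The differences in (4.1) converge in $L^2(\Omega)$ to some $g$ with $\|g\|\ge b$. Their norms on $\Omega\setminus E_j$ tend to $\|g\|/\sqrt2>b/2$, a contradiction.

Fix such a $j$ and let $Z=z_j(\mathbb S^n)$. By the Borsuk–Ulam theorem, the continuous map $\Gamma\circ z_j:\mathbb S^n\to\mathbb R^n$ takes the same value at some pair $\pm\xi$. The inputs $z_j(\pm\xi)$ agree outside $E_j$, so their images under $\widehat F$ agree there too. By (4.1), one of the two errors is at least $b/4$. ∎

The next lemma supplies the required spheres. Its perturbations are pointwise small, so that the nonsmooth term cannot suppress them.

**Lemma 4.4.** *Let Assumption 4.1 hold and $t\ge0$. There are $p_0\in Y$ and $c>0$ such that, for all $n\ge1$ and $a\in(0,1]$, some continuous odd map $\pi:\mathbb S^n\to B_a$ satisfies*

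$$\big\|J_t\big(-S^*(p_0+\pi(\xi))\big)-J_t\big(-S^*(p_0-\pi(\xi))\big)\big\|\ge c\,a\,n^{-1/\nu}\quad\text{for all }\xi.$$

*Proof.* **The base point.** For $x$ in a set of positive measure, $\operatorname{dom}\psi_{\mu(x)}$ has nonempty interior. The range of $\phi_t(\cdot,\zeta(x))$ contains this interior. Hence this nondecreasing Lipschitz function has positive derivative on a set of positive measure. By Fubini's theorem, there is $s_0$ such that $\partial_s\phi_t(s_0,\zeta(x))>0$ for $x$ in a set of positive measure. Using monotonicity and shrinking this set, we obtain $b>0$ and a compact $\omega\subset\Omega$ with $|\omega|>0$ such that

$$|\phi_t(s_0+s,\zeta(x))-\phi_t(s_0-s,\zeta(x))|\ge b|s|\qquad(x\in\omega,\ |s|\le1).\tag{4.2}$$

Choose $\chi_0\in C_c^\infty(\Omega)$ equal to $s_0$ on $\omega$, and put $p_0=-\mathcal L^*\chi_0$.

**The bumps.** Tile $\mathbb R^d$ by boxes with sides $h^{1/m_i}$ and volume $h^\nu$, where $h=h_0n^{-1/\nu}$. Take $h_0\le1$ so small that every box meeting $\omega$ lies in $\Omega$ and $|\omega|h_0^{-\nu}\ge6$. The *core* of a box is the concentric box with half the side lengths. The cores of $2^d$ translates of the tiling cover $\mathbb R^d$, so we may assume that the cores meet $\omega$ in measure at least $2^{-d}|\omega|$.

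Call a box *good* if its core meets $\omega$ in measure at least $\vartheta h^\nu$, where $\vartheta=2^{-d-1}|\omega|/|\Omega|$. The other cores contribute at most $2^{-d-1}|\omega|$. Each core has volume $2^{-d}h^\nu$, so there are at least $|\omega|h^{-\nu}/2\ge2n+1$ good boxes. In $2n+1$ of them, place rescaled copies $\chi_i$ of a smooth cutoff, with $0\le\chi_i\le1$ and $\chi_i=1$ on the core. Then $\|\mathcal L^*\chi_i\|_\infty\le C_2/h$ for some $C_2\ge1$.

**The sphere.** For $\xi\in\mathbb S^n$, the polynomial $q_\xi(s)=\sum_{j=0}^n\xi_js^j$ has at most $n$ zeros. The median of $|q_\xi(1)|,\dots,|q_\xi(2n+1)|$ therefore has a positive minimum $\epsilon_n$ on $\mathbb S^n$. Let $e_i(\xi)$ be $q_\xi(i)/\epsilon_n$ clipped to $[-1,1]$. These functions are continuous and odd, and at every $\xi$ at least $n+1$ of them have modulus one. Set

$$\chi_\xi=\frac{ah}{C_2(1+|\Omega|)}\sum_{i=1}^{2n+1}e_i(\xi)\chi_i,\qquad\pi(\xi)=-\mathcal L^*\chi_\xi.$$

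Then $\|\pi(\xi)\|\le a$, $|\chi_\xi|\le1$, and $-S^*(p_0\pm\pi(\xi))=s_0\pm\chi_\xi$ on $\omega$. By (4.2), the norm in the statement is at least

$$b\|\chi_\xi\|_{L^2(\omega)}\ge c\,ah\,(n\vartheta h^\nu)^{1/2}=c'a\,n^{-1/\nu}.\qquad∎$$

**Theorem 4.5.** *Let Assumption 4.1 hold. There are $r_*,c>0$ such that the following holds for $K=B_r\times B_r$, $r\ge r_*$, and all $n\ge1$.*

1. *An iUzawa-Net whose layer ranks sum to at most $n$ has $\sup_K\|\hat u^L-T\|\ge cn^{-1/\nu}$. The same bound holds for an FNO of rank at most $n$ with input $(y_d,f)$.*
2. *A stable equilibrium of a layer of rank at most $n$ has $\sup_K\|\hat u^\infty-T\|\ge cn^{-1/\nu}$.*
3. *If a network is $(K,\delta)$-tracking for some $Q_S$, and its first layer has rank at most $n$, then $\delta\ge cn^{-1/\nu}$.*

*For every sequence $a_n\in(0,1]$ tending to zero, there is also a compact set $K$ on which all three statements hold with the bound $c\,a_nn^{-1/\nu}$.*

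*Proof.* By (1.2),

$$T(z)=(N+S^*S+\partial\theta)^{-1}\big(S^*(y_d-Sf)\big).$$

This is a Lipschitz map composed with a compact linear one, so Lemma 4.3 applies to $T$. For $p\in Y$, put $z(p)=(-p,-J_0(-S^*p))$. Again by (1.2), $T(z(p))=J_0(-S^*p)$.

Take $p_0$ and $\pi$ from Lemma 4.4 with $t=0$. Apply Lemma 4.3 at $z_0=z(p_0)$ to the perturbation $z(p_0+\pi(\xi))-z_0$, whose norm is at most $Ca$. We obtain a compact set within $Ca$ of $z_0$ on which every map with $n$ global features has error at least $c\,an^{-1/\nu}$. By Lemma 4.2, this gives statements 1 and 2.

For statement 3, start from $(\hat u^0,\hat p^0)=(0,p)$ with $(p,0)\in K$. The first control $\hat u^1$ must then be within $\delta$ of $J_\tau(-S^*p)$. Apply Lemmas 4.2–4.4 to this map of $p$, with $t=\tau$.

For $a=1$, all the compact sets constructed lie in one ball. For $a=a_n$, they shrink to two fixed points, so the closure of their union is compact. ∎

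Thus a stable equilibrium never equals $T$ on $K$. Even without stability, a fixed layer of rank $n$ has error at least $c(nL)^{-1/\nu}$ at depth $L$, so it cannot converge linearly to $T$, uniformly on $K$. If $s_j(S)=O(j^{-1/\nu})$, Theorems 3.5 and 4.5 show that the least rank of a layer with an $\varepsilon$-accurate stable equilibrium is $\Theta(\varepsilon^{-\nu})$.

The compactness of $S$ cannot be dropped from case (B). Take $\Omega=(1,2)^2$, $N=I$, $\theta=0$ and the transport operator $Sv=\int_1^{x_1}v(s,x_2)\,ds$. For $p=g(x_2)\mathbf 1_{\{x_1>3/2\}}$, the norm of $S^*p$ on $\{x_1<3/2\}$ equals $\|p\|/2$. These functions form an infinite-dimensional space. By Lemma 4.2 and the Borsuk–Ulam theorem, tracking from $\{0\}\times B_1$ forces $\delta\ge1/(2+2\tau)$.

### 4.2 Finitely Parameterized Modules

The biases in Lemma 2.3 are arbitrary functions. We now attain the lower bound with affine biases, counting every parameter.

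**Assumption 4.6.** The activation satisfies $\sigma(s)-\sigma(-s)=s$, and $\sigma(s)-s_+$ is bounded. On a Lipschitz polytope $\Omega'$, the form

$$\mathfrak a(y,w)=\int_{\Omega'}\mathbf a\nabla y\cdot\nabla w+a_0yw$$

is coercive on $H_0^1(\Omega')$ or on $H^1(\Omega')$, with $\mathbf a$ symmetric and Lipschitz and $a_0\in L^\infty$. Its solution operator $\mathsf E$ is bounded from $L^2$ to $H^2$. One of the following holds.

- **(E)** $\Omega=\Omega'$, $d\ge2$, $S=\mathsf E$, and $\nu=d/2$.
- **(P)** $\Omega=\Omega'\times(t_1,t_2)$, $y=Sv$ solves $\partial_ty+\mathsf E^{-1}y=v$ with $y(t_1)=0$, and $\nu=(d+1)/2$.

This covers the GeLU activation and, after translating the domain, the three equations used in [22, Section 5].

An *elementary function* is an affine function times the indicator of an intersection of at most $d+2$ half-spaces. A *program* acts on registers $v_1,\dots,v_q\in L^2$, initially $(v,0,\dots,0)$, and returns one of them. Its instructions have the form

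$$v_i\leftarrow s\,v_i+s'v_j+Gv_j,$$

where $s,s'\in\mathbb R$ and $G$ is a sum of *terms* $\langle\cdot,g\rangle\tilde g$ with $g,\tilde g$ elementary. A program with $q$ registers, $I\ge1$ instructions and $n$ terms in total has *cost* $n+qI$.

**Lemma 4.7.** *Let $\sigma$ be as in Assumption 4.6. For all $R,\eta>0$, the operator computed by a program has an FNO $(R,\eta)$-emulator of size at most $C_d$ times the cost. The constant $C_d$ depends only on $d$.*

*Proof.* Let $l,l_i$ be affine and $g=\sum_i(l_i)_+$. The elementary function $l\,\mathbf 1_{\{g=0\}}$ is the bounded pointwise limit of $(l-Mg)_+-(-l-Mg)_+$ as $M\to\infty$. Also, $\sigma(Ms)/M\to s_+$ uniformly. Hence every elementary function is an $L^2(\mathbb T^d)$-limit of outputs of two-layer pointwise networks with affine biases and $O(1)$ parameters.

Use these approximants in (2.2), feeding them in through the matrices $W_\ell$. Each term then needs $O(1)$ parameters. Store a register $v_i$ in the two channels $\sigma(\pm v_i)$. Their difference is $v_i$, so a register passes exactly through a layer with four weights. Five layers suffice for an instruction: two for the approximants, two for (2.2), and one to write the result. An instruction with $n'$ terms therefore has emulators of size $O(n'+q)$, for every radius and tolerance.

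Finally, emulators compose. Let $\mathcal G_1$ be an $(R,\epsilon)$-emulator of $G_1$, and let $\mathcal G_2$ be a $((\|G_1\|+\epsilon)R,\epsilon)$-emulator of $G_2$. Then

$$\mathcal G_2\mathcal G_1-G_2G_1=(\mathcal G_2-G_2)\mathcal G_1+G_2(\mathcal G_1-G_1)$$

is $\epsilon(\|G_1\|+\epsilon+\|G_2\|)$-Lipschitz on $B_R$. Induction over the instructions proves the lemma. ∎

**Proposition 4.8.** *Under Assumption 4.6, for $\eta\in(0,1]$ both $S$ and $S^*$ are within $\eta$, in operator norm, of programs of cost $O(\eta^{-\nu})$.*

*Proof.* It suffices to treat $S$, since $S^*=S$ in case (E), and $S^*$ is obtained by time reversal in case (P).

Take nested, shape-regular, quasi-uniform triangulations of $\Omega'$ with mesh sizes $h_j\simeq2^{-j}$ [3]. Let $V_j$ be the linear finite element spaces and $\mathsf E_j$ the Galerkin solution operators. Let $\varphi_i$ be the nodal basis of $V_j$, with the level suppressed, and put $d'=\dim\Omega'$. We use the standard estimates [4]

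$$\|\mathsf E-\mathsf E_j\|\le Ch_j^2,\qquad\mathfrak a(w,w)\le Ch_j^{-2}\|w\|^2\ \text{ on }V_j,\qquad\Big\|\sum_ic_i\varphi_i\Big\|^2\simeq h_j^{d'}|c|^2.\tag{4.3}$$

Each $\varphi_i$ is a sum of $O(1)$ elementary functions. Choose $\varphi_i^*$ affine on one simplex at node $i$, and zero elsewhere, so that $\langle\varphi_{i'},\varphi_i^*\rangle=\delta_{ii'}$.

**Case (E).** We use a W-cycle, analyzed along the classical lines of [2, 9]. The operators

$$A_j=\sum_{i,i'}\mathfrak a(\varphi_{i'},\varphi_i)\langle\cdot,\varphi_{i'}^*\rangle\varphi_i^*,\qquad R_j=c_1h_j^{2-d}\sum_i\langle\cdot,\varphi_i\rangle\varphi_i$$

have $O(2^{jd})$ terms. Let $\Pi_j$ be the $L^2$-projection onto $V_j$ and $\bar A_j=\Pi_jA_j|_{V_j}$. Then $\bar A_j$ represents $\mathfrak a$ on $V_j$, and $\mathsf E_j=\bar A_j^{-1}\Pi_j$. By (4.3), $R_j\simeq h_j^2I$ on $V_j$. For small $c_1$, the spectrum of $H_j=R_j^{1/2}\bar A_jR_j^{1/2}$ lies in $[0,1]$. Thus, on $V_j$,

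$$\|\bar A_j(I-R_j\bar A_j)^m\|=\|R_j^{-1/2}H_j(I-H_j)^mR_j^{-1/2}\|\le\frac{Ch_j^{-2}}{m+1}.\tag{4.4}$$

Set $G_0=\mathsf E_0$. Define $G_jv$ as the final value of $w$ in the following steps:

$$w\leftarrow G_{j-1}v;\qquad w\leftarrow w+R_j(v-A_jw)\ \ (m\text{ times});\qquad w\leftarrow w+G_{j-1}(v-A_jw).$$

By induction, $G_j=\Pi_jG_j\Pi_j$. The error $e=\mathsf E_jv-w\in V_j$ satisfies $\Pi_j(v-A_jw)=\bar A_je$. Following it through the three steps gives

$$\mathsf E_j-G_j=(\mathsf E_j-G_{j-1})\,\bar A_j(I-R_j\bar A_j)^m\,(\mathsf E_j-G_{j-1}).$$

Suppose $\|\mathsf E_{j-1}-G_{j-1}\|\le h_{j-1}^2$. Then (4.3) and (4.4) give $\|\mathsf E_j-G_j\|\le Ch_j^2/(m+1)$, which is at most $h_j^2$ for a fixed large $m$. Hence $\|S-G_J\|\le Ch_J^2$ for all $J$.

In the evaluation of $G_J$, level $j$ is called $2^{J-j}$ times and needs three registers. Since $d\ge2$, the cost is

$$O\Big(\sum_{j\le J}2^{J-j}2^{jd}+(J+1)2^J\Big)=O(h_J^{-d}).$$

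Choose $h_J^2\simeq\eta$.

**Case (P).** We use mass lumping (see [23]) and the explicit Euler method on one level $j$, with $h=h_j$. Let $\Phi c=\sum_ic_i\varphi_i$, let $\mathsf A$ be the stiffness matrix, and put $\mathsf M=\Phi^*\Phi$ and $\bar{\mathsf M}=\operatorname{diag}(\int\varphi_i)$. The function $\sum_ic_i^2\varphi_i-(\Phi c)^2$ is a variance of vertex values, so it lies between $0$ and $Ch^2|\nabla\Phi c|^2$. Integration gives

$$0\preceq\bar{\mathsf M}-\mathsf M\preceq Ch^2\mathsf A.\tag{4.5}$$

For purely imaginary $s$, we have $\Phi(s\mathsf M+\mathsf A)^{-1}\Phi^*=\mathsf E_j(I+s\mathsf E_j)^{-1}$. Therefore

$$\mathsf E(I+s\mathsf E)^{-1}-\Phi(s\bar{\mathsf M}+\mathsf A)^{-1}\Phi^*=(I+s\mathsf E)^{-1}(\mathsf E-\mathsf E_j)(I+s\mathsf E_j)^{-1}+s\,\Phi(s\mathsf M+\mathsf A)^{-1}(\bar{\mathsf M}-\mathsf M)(s\bar{\mathsf M}+\mathsf A)^{-1}\Phi^*.$$

The first term on the right has norm at most $Ch^2$ by (4.3). For $\widetilde{\mathsf M}\in\{\mathsf M,\bar{\mathsf M}\}$, we have $\|\widetilde{\mathsf M}^{-1/2}\Phi^*\|\le1$, and so

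$$\|\mathsf A^{1/2}(s\widetilde{\mathsf M}+\mathsf A)^{-1}\Phi^*\|^2\le\sup_{\rho>0}\frac{\rho}{|s+\rho|^2}\le\frac1{2|s|}.$$

By (4.5), the second term also has norm at most $Ch^2$. Plancherel's theorem in time now shows that $S$ is within $Ch^2$ of the map $v\mapsto\Phi\mathbf y$, where $\bar{\mathsf M}\mathbf y'+\mathsf A\mathbf y=\Phi^*v$ and $\mathbf y(t_1)=0$.

Divide $(t_1,t_2)$ into intervals $I_0,I_1,\dots$ of length $\Delta\simeq h^2$. By (4.3), we can arrange that $\rho\Delta\le1$ for every eigenvalue $\rho$ of $\bar{\mathsf M}^{-1}\mathsf A$. Return $\Phi\mathbf y^l$ on $I_l$, where

$$\mathbf y^0=0,\qquad\mathbf y^{l+1}=(I-\Delta\bar{\mathsf M}^{-1}\mathsf A)\mathbf y^l+\bar{\mathsf M}^{-1}\int_{I_l}\Phi^*v\,dt.$$

Diagonalize $\bar{\mathsf M}^{-1/2}\mathsf A\bar{\mathsf M}^{-1/2}$ and put $x=\rho\Delta\in(0,1]$. On $I_l\times I_{l'}$, with $k=l-l'-1$, we must compare the scalar kernels $e^{-\rho(t-t')}\mathbf 1_{\{t>t'\}}$ and $(1-x)^k\mathbf 1_{\{k\ge0\}}$. They differ by at most $1$ if $l=l'$. For $k\ge0$, they differ by at most

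$$\big(e^{-kx}-e^{-(k+2)x}\big)+\big(e^{-kx}-(1-x)^k\big).$$

The sum over $k\ge0$ is at most $2+(1-e^{-x})^{-1}-x^{-1}\le3$. By the Schur test, time stepping adds an error of at most $4\Delta$.

The program keeps $v$ in one register and accumulates the output $y$ in a second. It reads $\mathbf y_i^l=\Delta^{-1}\langle y,\mathbf 1_{I_l}\varphi_i^*\rangle$ and $\langle v,\mathbf 1_{I_l}\varphi_i\rangle$, and adds $\mathbf 1_{I_{l+1}}\Phi\mathbf y^{l+1}$ to $y$. Each step takes two instructions with $O(h^{-(d-1)})$ terms. The total cost is $O(h^{-(d+1)})$. Choose $h^2\simeq\eta$. ∎

### 4.3 The Optimal Number of Parameters

**Theorem 4.9.** *Let Assumption 4.6 hold. Let $N=\alpha I$ and $\theta=\beta\|\cdot\|_{L^1}+I_{U_{ad}}$, where $\alpha>0$, $\beta\ge0$, and $I_{U_{ad}}$ is the indicator functional of $\{u_a\le u\le u_b\}$ for two distinct functions $u_a\le u_b$ in $L^\infty(\Omega)$. Let $K=B_r\times B_r$ with $r\ge r_*$. For all small $\varepsilon>0$:*

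1. *There is a layer of size at most $C\varepsilon^{-\nu}$ whose weight-tied network is $(K,\varepsilon)$-tracking at every depth and converges linearly to a stable equilibrium. It satisfies*
$$\sup_K\|\hat u^k-T\|\le\varepsilon\qquad\text{for }C\log(1/\varepsilon)\le k\le\infty.$$
2. *Size at least $c\,\varepsilon^{-\nu}$ is necessary for a layer that is $(K,\varepsilon)$-tracking, and for a layer with a stable equilibrium of error at most $\varepsilon$ on $K$. It is also necessary for an untied iUzawa-Net of any depth, or an FNO, with error at most $\varepsilon$ on $K$.*

*Proof.* Case (B) holds with $W=W_K$. As observed in [22, Section 2.3],

$$J_\tau(v)=\operatorname{proj}_{[u_a,u_b]}\frac{(v-\beta)_+-(-v-\beta)_+}{\alpha+\tau}$$

is exactly a ReLU module of fixed size, and this module is admissible. Proposition 4.8 and Lemma 4.7 provide $(R,c\varepsilon)$-emulators of $S$ and $S^*$ of size $O(\varepsilon^{-\nu})$. Theorem 3.5 with $\delta=\varepsilon/2$ gives statement 1.

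The operator $S$ is compact, being a norm limit of the finite-rank operators constructed above. Since $\mathbf a$ is Lipschitz, the formal adjoint of the differential operator has bounded coefficients. Hence Assumption 4.1 holds with the stated $\nu$. Statement 2 follows from Theorem 4.5, because the rank never exceeds the size. ∎

Some condition on $r$ is needed in statement 2, since for $\beta>0$ the optimal control may vanish for all small data.

## 5 Conclusions

A single layer of the iUzawa-Net can follow the inexact Uzawa method for all time and converge to a nearly optimal control. For compact PDE solution operators, this holds uniformly on balls of $L^2$. For the elliptic and parabolic problems of Section 4, such a layer has the same order of size as the smallest untied network of equal accuracy. Weight tying, tracking and convergence together thus cost only a constant factor in the number of parameters.

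These are approximation results: we do not bound the magnitudes of the weights or analyze training. The optimal exponent on balls of $H^s$ with $s>0$ is not determined here.
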